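# Tight last-iterate convergence rates for stationary no-regret learning with unbounded memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the last iterate of a stationary learning rule, meaning a linear rule with time-independent coefficients, can converge in smooth monotone games. Golowich, Pattathil and Daskalakis showed that with finite memory the answer is $\Theta(1/\sqrt T)$, attained by the optimistic gradient (OG) algorithm. We replace the base point of OG by a fixed heavy-tailed average of its past values. The resulting algorithm is no-regret. With a constant step size it has rate $O(\psi(T)/T)$ for any prescribed nondecreasing $\psi$ satisfying $\sum_t 1/(t\psi(t))<\infty$. We prove that this condition is also necessary, for all stationary rules with arbitrary memory. Thus $\log T(\log\log T)^{1+\epsilon}/T$ is attainable and $\log T\log\log T/T$ is not. The upper bound allows constraints and holds after an arbitrary history of play, where the accelerated algorithm of Cai and Zheng slows down to $1/\sqrt T$. A variant that uses a clock keeps this guarantee and also matches their $O(1/T)$ rate from a common start.

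## 1 Introduction

In multi-agent online learning, $K$ players repeatedly choose actions, and each observes the gradient of its own cost. A player wants small regret against arbitrary opponents. When everyone follows the same rule, one also wants the actions actually played to approach a Nash equilibrium.

Golowich, Pattathil and Daskalakis [GPD20] proved that OG with a constant step size has last-iterate rate $O(1/\sqrt T)$ in unconstrained monotone games with Lipschitz gradients and Jacobians. They also proved a matching lower bound for stationary linear methods that remember finitely many past iterates ($p$-SCLIs). The Jacobian assumption was later removed, and constraints were allowed [GTG22, COZ22]. Cai and Zheng [CZ23] then obtained the optimal rate $O(1/T)$ with *accelerated optimistic gradient* (AOG), which pulls the iterate at time $t$ toward the initial point with weight about $1/t$.

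This acceleration gives up a feature of the theorem in [GPD20]. Since OG is stationary, any round can be regarded as the first. If the game changes, or the opponents deviate for a while, its guarantee applies again from the moment the disturbance ends, and nobody has to detect that moment. For AOG the pull has almost vanished by the time of a late disturbance, and it recovers no faster than OG (Proposition 9). This leads to the question:

> *What is the best last-iterate rate of a stationary no-regret rule, if its memory is not restricted?* $\qquad(\star)$

| Algorithm | Stationary | $T$ rounds after a common start | $T$ rounds after an arbitrary history |
|---|---|---|---|
| OG [GPD20, GTG22, COZ22] | yes | $\Theta(1/\sqrt T)$ | $\Theta(1/\sqrt T)$ |
| AOG [CZ23] | no | $O(1/T)$ | $\Omega(1/\sqrt T)$ |
| **Corollary 4** | yes | $O(\psi(T)/T)$ | $O(\psi(T)/T)$ |
| **Theorem 5** | no | $O(1/T)$ | $O(\psi(T)/T)$ |

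*Table 1. Worst-case last-iterate rates in smooth monotone games. Here $\psi$ is any nondecreasing function with $S(\psi):=\sum_{t\ge1}1/(t\psi(t))<\infty$.*

### 1.1 Our contributions

We answer $(\star)$ up to an absolute constant.

- Theorem 3 bounds the last iterate of OG with a general memory kernel. The trivial kernel gives back the rate of [GPD20]. A heavy-tailed kernel gives $O(S(\psi)\psi(T)/T)$ (Corollary 4). To our knowledge, the best earlier rate for a stationary no-regret rule was $O(1/\sqrt T)$.
- Theorem 6 shows that the condition $S(\psi)<\infty$ is necessary, and so is the factor $S(\psi)$. It covers arbitrary real coefficients and infinite memory, and its constant does not depend on the algorithm.
- Theorem 5 combines long memory with anchoring. One algorithm then matches the rate of AOG from a common start and improves its recovery rate almost quadratically.

### 1.2 Related work

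**Optimism and anchoring.** OG goes back to Popov [Pop80], and its regret analysis to [RS13]. Anchoring is due to Halpern [Hal67]. It yields $O(1/T)$ residuals for monotone problems [YR21, CZ23, SYL+26], which is optimal among first-order methods [YR21]. These guarantees use coefficients that depend on the round. Our Lemma 12 adapts the way [COZ22] combine monotonicity with normal-cone inequalities.

**Iterations with memory.** Iterating from an average of the past is Mann's idea [Man53]. In continuous time it corresponds to Volterra equations with monotone operators [CN81] and to fractional gradient flows [HR19]. Closest in spirit is Dungey's work [Dun08] on power-bounded *linear* operators $U$. He shows that for suitable heavy-tailed probabilities $a$, consecutive powers of $\sum_j a_jU^j$ differ by $O(1/n)$, and that this forces $a$ to have infinite mean. There, a single step applies all powers of $U$. Here the operator is nonlinear and each round supplies one gradient.

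**Frequency-domain methods.** Transfer functions are used to analyze first-order methods in [LRP16], and optimistic methods in [AP21]. Inequality (7) below is a sector condition, as in the theory of non-symmetric Dirichlet forms [MR92]. Our lower bound shares with [GPD20, Appendix C] the observation that convergence forces an analytic function attached to the algorithm to omit certain values.

## 2 Preliminaries

Player $k$ has a nonempty closed convex action set $\mathcal Z_k$ and a differentiable cost $f_k$ on $\mathcal Z=\prod_k\mathcal Z_k\subseteq\mathbb R^n$. Write $F=(\nabla_1f_1,\dots,\nabla_Kf_K)$. Let $\Pi$ be the Euclidean projection onto $\mathcal Z$, and $N_{\mathcal Z}(z)$ the normal cone at $z$. Subscripts on iterates denote time, and $C$ denotes absolute constants.

**Equilibria and monotone games.** The game is *monotone* if $\langle F(z)-F(z'),z-z'\rangle\ge0$ on $\mathcal Z$. Its Nash equilibria are then the points $z^*$ with $-F(z^*)\in N_{\mathcal Z}(z^*)$. We measure progress by the *tangent residual* [COZ22],
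$$\operatorname{res}(z)=\min_{c\in N_{\mathcal Z}(z)}\|F(z)+c\|.$$
Without constraints this is the gradient gap $\|F(z)\|$ of [GPD20]. It also bounds the total gap: by convexity, the players' gains from unilateral deviations to the components of $z'\in\mathcal Z$ sum to at most $\langle F(z),z-z'\rangle\le \operatorname{res}(z)\|z-z'\|$.

**Long-memory optimistic gradient (LMOG).** A *kernel* is a nonincreasing sequence $a_1,a_2,\ldots\ge0$ with $\sum_j a_j=1$ and $\sum_j ja_j\le3/2$. These conditions imply $a_1\ge1/2$ and $j^2a_j\le3$.

Given a bounded history $(w_t)_{t<0}$ in $\mathcal Z$ and a vector $g_{-1}$, round $t\ge0$ is
$$y_t=\sum_{j\ge1}a_jw_{t-j},\qquad z_t=\Pi(y_t-\eta g_{t-1}),\qquad w_t=\Pi(y_t-\eta g_t).\tag{1}$$
The players play $z_t$ and receive the feedback $g_t$, which in self-play is $F(z_t)$. Each player computes its own block of (1) from its own gradients. The kernel $(1,0,0,\dots)$ gives OG. A start *at rest at $o$* means $w_t=o$ for $t<0$ and $g_{-1}=0$.

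We also consider a version with an anchor $o\in\mathcal Z$ and weights $\beta_t\ge0$:
$$z_t=\Pi\Big(\frac{y_t+\beta_to-\eta g_{t-1}}{1+\beta_t}\Big),\qquad w_t=\Pi\Big(\frac{y_t+\beta_to-\eta g_t}{1+\beta_t}\Big).\tag{2}$$
Both versions are no-regret in the same sense as OG is in [GPD20].

**Proposition 1.** *Let one player run (2) with nonincreasing step sizes $\eta_t$, on a set of diameter at most $D$, against arbitrary convex losses. Its regret over rounds $0,\dots,T$ is at most*
$$\frac{3D^2}{4\eta_T}+\frac12\sum_{t=0}^T\Big(\eta_t\|g_t-g_{t-1}\|^2+\frac{\beta_tD^2}{\eta_t}\Big).$$
*If $\|g_t\|\le G$, $\eta_t=D/(G\sqrt{t+1})$ and $\beta_t=O(1/(t+1))$, this is $O(DG\sqrt T)$.*

## 3 Last-iterate rates for LMOG via a sector inequality

**Assumption 2.** $F$ is monotone and $\ell$-Lipschitz on $\mathcal Z$, the game has a Nash equilibrium $z^*$, and $0<\eta\le1/(8\ell)$.

The rate depends on the kernel through
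$$q_a(\theta)=\sum_{j\ge1}a_j\sin^2\frac{j\theta}2,\qquad \Psi_a(T)=1+\sup_{0<\theta\le\pi}\frac{\theta}{\max\{1/(4T),\,q_a(\theta)\}}.$$
The function $\Psi_a$ is nondecreasing, and taking $\theta=\pi$ shows that $\Psi_a\ge4$.

**Theorem 3 (Last-iterate convergence of LMOG).** *Let Assumption 2 hold, let $a$ be a kernel, and suppose that*
$$\sup_{t<0}\|w_t-z^*\|\le D,\qquad \eta\|g_{-1}-F(z^*)\|\le D.\tag{3}$$
*If all players follow (1) from round $0$ on, then for every $T\ge1$,*
$$\operatorname{res}(z_T)\le\frac{1000\,D\,\Psi_a(T)}{\eta T}.$$

For OG we have $q_a(\theta)\ge\theta^2/\pi^2$, so $\Psi_a(T)\le1+2\pi\sqrt T$ and we recover the rate $O(D/(\eta\sqrt T))$. Heavy tails do much better.

**Corollary 4.** *Let $\psi:\mathbb N\to(0,\infty)$ be nondecreasing with $S=S(\psi)<\infty$. Set $a_j=1/(2Sj^2\psi(j))$ for $j\ge2$ and $a_1=1-\sum_{j\ge2}a_j$. Then $a$ is a kernel, and in the setting of Theorem 3,*
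$$\operatorname{res}(z_T)\le\frac{14000\,S\,D\,\psi(T)}{\eta T}\qquad\text{for all }T\ge1.$$

The history in (3) need not come from the algorithm or from the present game. If $\mathcal Z$ has diameter at most $D$, then (3) holds automatically after one round of self-play.

**Remark (Storage).** Compressing a power-law kernel into a sum of exponentials is a standard device, and it works here. Take
$$a_j=c_J\mathbf 1_{j=1}+\frac1{2J}\sum_{i=1}^J4^{-i}(1-2^{-i})^{j-1},\tag{4}$$
where $c_J$ makes the total mass one. Then $y_t$ is computed from $w_{t-1}$ and $J$ exponential moving averages, and $\operatorname{res}(z_T)\le CJD/(\eta T)$ for all $T\le2^J$ (Appendix B.4).

**Remark (One step-size rule for both settings).** As in [CZ23], a player may keep the step $\eta$ until its own sum $\eta^2\sum_t\|g_t-g_{t-1}\|^2$ exceeds $2D^2$, and then switch to $\min\{\eta,D/(G\sqrt{t+1})\}$. By Lemma 11, the switch never occurs in the setting of Theorem 3. Against an adversary, Proposition 1 gives regret $O(DG\sqrt T+D^2/\eta+\eta G^2)$.

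With a clock, the factor $\psi$ can be removed for an undisturbed run without losing fast recovery.

**Theorem 5 (Anchored LMOG).** *Let Assumption 2 hold and let $\mathcal Z$ have diameter at most $D$. Run (2) from rest at $o$, with any kernel $a$ and $\beta_t=1400/(t+1)$. Suppose $g_t$ is arbitrary for $0\le t<s$ and equals $F(z_t)$ for $t\ge s$, where $s$ is unknown to the players. Then for all $T\ge1$,*
$$\operatorname{res}(z_{s+T})\le\frac{CD\,\Psi_a(T)}{\eta T}.$$
*If $s=0$, then moreover $\operatorname{res}(z_T)\le CD/(\eta T)$.*

### 3.1 Proof overview: an energy for whole trajectories

Let $(Lx)_t=x_t-\sum_ja_jx_{t-j}$ and $v_t=w_t-w_{t-1}$. We work with the quadratic form $\mathcal E(x)=\langle Lx,x\rangle$ on sequences, discounted on the time scale $T$.

Monotonicity between $z_t$ and $z^*$ gives $\mathcal E(w-z^*)=O(D^2)$. Monotonicity between consecutive iterates gives $\langle (Lv)_t,v_t\rangle\le0$, up to errors that can be absorbed. Now put $X_t=tv_t$. Commuting $L$ with multiplication by $t$ produces a moving average of $v$, so $\mathcal E(X)$ is bounded by a pairing between $X$ and the increments of $w$.

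The quantity $\Psi_a(T)$ is defined so that this pairing is $O(\Psi_a(T)\sqrt{\mathcal E(w-z^*)\mathcal E(X)})$. Hence $\sqrt{\mathcal E(X)}=O(\Psi_a(T)D)$. Finally, a sequence cut off at time $N$ has a jump there, so its energy controls $\|X_N\|^2$. This turns an estimate on the trajectory into one on a single iterate. Appendix B gives the details.

## 4 Lower bound for stationary methods with arbitrary memory

**Definition (Stationary method).** A *stationary method* is an arbitrary real sequence $(h_j)_{j\ge1}$. On an unconstrained game it plays
$$z_0=0,\qquad z_t=-\sum_{j=1}^th_jF(z_{t-j}).$$

The coefficients may depend on $\ell$ and $D$. Every linear recursion in past iterates and gradients with constant scalar coefficients unrolls to this form when its initial memory is zero. This includes the $p$-SCLI recursions of [ASS16, GPD20] and their analogues with $p=\infty$. It also includes LMOG from rest at $0$, for which
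$$\sum_jh_j\zeta^j=\eta\Big(\frac1{1-\sum_ja_j\zeta^j}-1+\zeta\Big).$$
Some restriction such as linearity is needed, since a general rule could store a round counter.

Call $\psi:\mathbb N\to(0,\infty)$ *regular* if $\psi(t)$ is nondecreasing and $\psi(t)/t$ is nonincreasing.

**Theorem 6 (Lower bound).** *Let $\psi$ be regular and fix $\ell,D>0$. Suppose a stationary method satisfies $\|F(z_t)\|\le\ell D\psi(t)/t$ for all $t\ge1$, on every convex-concave quadratic zero-sum game on $\mathbb R\times\mathbb R$ with $\ell$-Lipschitz $F$ and an equilibrium of norm at most $D$. Then $S(\psi)\le C$.*

Apply Corollary 4 with $\eta=1/(8\ell)$, and Theorem 6 to constant multiples of $\psi$. This gives the answer to $(\star)$.

**Corollary 7.** *For regular $\psi$, some stationary method has rate $O(\ell D\psi(T)/T)$ on all smooth monotone games if and only if $S(\psi)<\infty$. The best constant valid for all $T\ge1$ is then $\Theta(S(\psi))$.*

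In particular, no stationary method attains $O(1/T)$.

The proof, in Appendix C, associates with the method a probability measure on frequencies. Reaching accuracy of order $\omega$ by time $T$ requires mass of order $1/(\omega T)$ at frequencies comparable to $\omega$. Summing over dyadic $\omega$ gives $S(\psi)\le C$.

## 5 Discussion

The $1/\sqrt T$ barrier for stationary learning comes from finite memory. Stationarity alone costs slightly more than a logarithm, and the series $S(\psi)$ measures this cost.

We have not optimized the constants or the step-size range, and for OG itself better ones are known [GTG22, COZ22]. Theorem 6 concerns stationary methods only. We do not know whether a linear method with a clock can recover at rate $O(1/T)$ after every history. It would also be interesting to understand long memory under noisy feedback.

## A Additional preliminaries

We work with (2), which contains (1) as the case $\beta_t=0$. Set
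$$e_t=z_t-w_t,\qquad d_t=\eta\|g_t-g_{t-1}\|,\qquad Q_t=\sum_ja_j\|z_t-w_{t-j}\|^2.$$
Nonexpansiveness of $\Pi$ gives $\|e_t\|\le d_t$. The two projections also give
$$n_t:=y_t-w_t+\beta_t(o-w_t)-\eta g_t\in N_{\mathcal Z}(w_t),$$
$$\tilde n_t:=y_t-z_t+\beta_t(o-z_t)-\eta g_{t-1}\in N_{\mathcal Z}(z_t).$$

### A.1 Proof of Proposition 1

Let $A_j=\sum_{i\ge j}a_i$ and $V_t(x)=\sum_{j\ge1}A_j\|w_{t-j}-x\|^2$. Then $A_1=1$, $\sum_jA_j\le3/2$, and
$$V_t(x)-V_{t+1}(x)=\sum_ja_j\|w_{t-j}-x\|^2-\|w_t-x\|^2.$$

**Lemma 8.** *For arbitrary feedback and every $x\in\mathcal Z$,*
$$2\eta\langle g_t,z_t-x\rangle\le V_t(x)-V_{t+1}(x)-Q_t+d_t^2+\beta_t\|o-x\|^2.\tag{5}$$

*Proof.* Consider the affine function
$$\begin{aligned}\phi(p)&=2\langle p-w_t,w_t-x\rangle+2\langle p-z_t,e_t\rangle\\&=\|p-x\|^2-\|w_t-x\|^2-\|p-z_t\|^2-\|e_t\|^2.\end{aligned}$$
The inequality $\langle n_t,w_t-x\rangle+\langle\tilde n_t,e_t\rangle\ge0$ reads
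$$2\eta\langle g_t,z_t-x\rangle\le\phi(y_t)+\beta_t\phi(o)+2\eta\langle g_t-g_{t-1},e_t\rangle.$$
Now $\phi(y_t)=\sum_ja_j\phi(w_{t-j})$ and $\phi(o)\le\|o-x\|^2$, and the last term is at most $d_t^2+\|e_t\|^2$. ∎

To prove Proposition 1, apply (5) to the single player with $\eta=\eta_t$, divide by $2\eta_t$, and sum. Since $0\le V_t\le\frac32D^2$ and $1/\eta_t$ is nondecreasing, the terms involving $V$ total at most $3D^2/(4\eta_T)$. By convexity the regret is at most $\max_x\sum_t\langle g_t,z_t-x\rangle$. ∎

### A.2 Slow recovery of AOG

In our indexing, AOG is (1) with $y_t$ replaced by $w_{t-1}+(o-w_{t-1})/(t+2)$.

**Proposition 9.** *Fix $\eta,\ell>0$, and run AOG on $[-5,5]^2$ from rest at $o=(1,0)$, with zero feedback before round $s$. For each large $T$ there is a bilinear zero-sum game with $\ell$-Lipschitz $F$ such that, if it is played from round $s$ on,*
$$\lim_{s\to\infty}\operatorname{res}(z_{s+T})=\frac{e^{-1/2}+o_T(1)}{\eta\sqrt T}.$$

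*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and take $\eta F(z)=i\epsilon z$ with $\epsilon=T^{-1/2}$. The algorithm stays at rest until round $s$. By continuity, as $s\to\infty$ its next $T+1$ iterates tend to those of OG from rest at $1$.

Unconstrained OG from rest satisfies $z_{t+1}=(1-2i\epsilon)z_t+i\epsilon z_{t-1}$, with $z_0=1$ and $z_{-1}=0$. Hence
$$z_t=\frac{\lambda_+^{t+1}-\lambda_-^{t+1}}{\sqrt{1-4\epsilon^2}},\qquad \lambda_\pm=\frac{1-2i\epsilon\pm\sqrt{1-4\epsilon^2}}2,\qquad|\lambda_\pm|^2=\frac{1\pm\sqrt{1-4\epsilon^2}}2.$$
For small $\epsilon$, all $z_t$ and $w_t$ lie in the interior of the box, so the constraints are inactive. Finally, $|z_T|\to e^{-1/2}$ as $T\to\infty$. ∎

## B Proofs for Section 3

We prove the bound of Theorem 3 for the scheme (2), under Assumption 2 and the following hypothesis.

**(H)** Condition (3) holds, $\|o-z^*\|\le D$, and $g_t=F(z_t)$ for $0\le t\le T$. The weights $\beta_0\ge\dots\ge\beta_T\ge0$ have sum at most $1$.

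Theorem 3 is the case $\beta_t=0$, $o=z^*$. We translate so that $z^*=0$, and write $R=3D$ and $\Psi=\Psi_a(T)$.

### B.1 The energy form

Let $(\Delta x)_t=x_t-x_{t-1}$ and $(Lx)_t=x_t-\sum_ja_jx_{t-j}$. For $0<\rho\le1$ and sequences that vanish at negative times, put
$$\langle x,x'\rangle_\rho=\sum_{t\ge0}\rho^{2t}\langle x_t,x'_t\rangle,\qquad\mathcal E(x)=\langle Lx,x\rangle_\rho.$$
Let $p_j=ja_j$, and let $*$ denote convolution.

**Lemma 10.** *For finitely supported such sequences $x,x'$,*
$$\|Lx\|_\rho^2\le2\mathcal E(x),\qquad\|\Delta x\|_\rho^2\le4\mathcal E(x),\qquad|\langle\Delta x',x\rangle_\rho|\le2\|x'\|_\rho\sqrt{\mathcal E(x)}.\tag{6}$$
*If $\rho=1-1/(4T)$, then also*
$$|\langle p*\Delta x',x\rangle_\rho|\le\tfrac32\Psi\sqrt{\mathcal E(x')\mathcal E(x)}.\tag{7}$$

*Proof.* Write $\hat x(\zeta)=\sum_tx_t\zeta^t$ with $\zeta=\rho e^{i\theta}$, $|\theta|\le\pi$. By Parseval's identity,
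$$\mathcal E(x)=\frac1{2\pi}\int_{-\pi}^\pi\kappa\,\|\hat x\|^2\,d\theta,\qquad\kappa=\operatorname{Re}(1-\hat a(\zeta))=\sum_ja_j(1-\rho^j\cos j\theta).$$
For $|b|\le1$ we have $|1-b|^2\le2\operatorname{Re}(1-b)$. Thus $|1-\hat a|^2\le2\kappa$ and $|1-\zeta|^2\le2\kappa/a_1\le4\kappa$. These bounds and Cauchy–Schwarz give (6).

Each factor $1-\rho^j\cos j\theta$ is at least $1-\rho$. Considering the sign of the cosine shows that it is also at least $(1-\cos j\theta)/2$. For $\rho=1-1/(4T)$ we therefore have $\kappa\ge\max\{1/(4T),q_a(|\theta|)\}$, and so
$$|1-\zeta|\le1/(4T)+|\theta|\le\Psi\kappa.$$
Since $|\hat p|\le3/2$, Cauchy–Schwarz gives (7). ∎

### B.2 The energy of the iterates

Let $W_t=w_t$ for $0\le t\le T$, and $W_t=0$ otherwise.

**Lemma 11.** *Under (H), we have $\sum_{t=0}^Td_t^2\le2D^2$ and $\|w_t\|\le2.13D$ for all $t\le T$. Moreover $\mathcal E(W)\le R^2$ for every $\rho\in(0,1]$.*

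*Proof.* Since $z^*=\Pi(z^*-\eta F(z^*)/(1+\beta_0))$, nonexpansiveness and (H) give $\|z_0\|\le2D$. Hence $d_0\le\frac54D$. For $t\ge1$ we have $d_t\le\frac18(\|z_t-w_{t-1}\|+d_{t-1})$. As $a_1\ge1/2$, this implies
$$d_t^2\le Q_t/16+d_{t-1}^2/32.$$

Monotonicity gives $\langle g_t,z_t-z^*\rangle\ge0$. Fix $N\le T$ and set $\Sigma=\sum_{t=0}^Nd_t^2$. Summing (5) at $x=0$ yields
$$\|w_N\|^2+\sum_{t=0}^NQ_t\le\tfrac52D^2+\Sigma.$$
Consequently $\Sigma\le\frac{25}{16}D^2+\frac1{16}(\frac52D^2+\Sigma)+\frac1{32}\Sigma$, so $\Sigma\le2D^2$. It follows that $\|w_N\|^2+\sum_{t=0}^NQ_t\le4.5D^2$, which proves the first two claims.

For the last claim, note that $V_t(0)-V_{t+1}(0)-Q_t=\|y_t\|^2-\|w_t\|^2-\|y_t-z_t\|^2$. We combine (5) with $\|w_t-y_t\|^2\le2\|y_t-z_t\|^2+2d_t^2$ and $\|y_t-z_t\|^2\le Q_t$ to get
$$2\langle w_t-y_t,w_t\rangle=\|w_t\|^2-\|y_t\|^2+\|w_t-y_t\|^2\le3d_t^2+Q_t+\beta_tD^2.$$
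For $0\le t\le T$ we have $(LW)_t=w_t-y_t+\sum_{j>t}a_jw_{t-j}$. The norms of these tail sums total at most $\frac32D$. All our upper bounds are nonnegative, so the discount factors can be dropped:
$$\mathcal E(W)\le\tfrac12(6+4.5+1)D^2+\tfrac32\cdot2.13D^2\le9D^2.\qquad∎$$

### B.3 The increments

Let $v_t=w_t-w_{t-1}$ for all $t$, including negative times. Set
$$\xi_t=\eta(F(w_t)-F(z_t))\quad(t\ge0),\qquad b_t=(\beta_{t-1}-\beta_t)(w_{t-1}-o)\quad(t\ge1).$$
Note that $\|\xi_t\|\le\|e_t\|/8$. The next two lemmas assume self-play from round $0$, but not the rest of (H).

**Lemma 12.** *For $t\ge1$,*
$$\langle(Lv)_t-b_t,\,v_t+e_t\rangle+\|e_t\|^2+\tfrac34\beta_t\|v_t\|^2\le\langle(\Delta\xi)_t,v_t\rangle.\tag{8}$$

*Proof.* Since $v_t+e_t=z_t-w_{t-1}$, each of
$$\eta\langle F(w_t)-F(w_{t-1}),v_t\rangle,\qquad\langle n_t,v_t\rangle,\qquad-\langle n_{t-1},v_t+e_t\rangle,\qquad\langle\tilde n_t,e_t\rangle$$
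is nonnegative. Put $u_t=\eta g_t+n_t$. Then $\eta F(w_t)+n_t=u_t+\xi_t$ and $\tilde n_t-n_{t-1}=(\Delta u)_t-(1+\beta_t)e_t$. Adding the four quantities gives
$$\langle(\Delta u)_t,v_t+e_t\rangle-(1+\beta_t)\|e_t\|^2+\langle(\Delta\xi)_t,v_t\rangle\ge0.$$
Substitute $(\Delta u)_t=-(Lv)_t-\beta_tv_t+b_t$, and use $\|v\|^2+\langle v,e\rangle+\|e\|^2\ge\frac34\|v\|^2$. ∎

**Lemma 13.** *Suppose that $\|e_0\|\le R$, that $\|w_t\|\le R$ for $t\le T$, and that $t\|v_t\|\le B$ for $1\le t\le T$, where $B\ge3R$. Then*
$$\eta\operatorname{res}(z_T)\le3.4B/T+\beta_T\|z_T-o\|.$$

*Proof.* For $t\ge1$ we have $8d_t\le\|v_t\|+\|e_t\|+\|e_{t-1}\|$, and hence $7d_t\le\|v_t\|+\|e_{t-1}\|$. Thus $d_1\le(B+R)/7\le B/5$. For $t\ge2$, induction gives $td_t\le(B+2B/5)/7=B/5$.

Next, $\|w_T-w_{T-j}\|\le2jB/T$ for every $j$. For $j\le T/2$ this follows by summing increments, and for $j>T/2$ from the bound $2R$. Therefore $\|y_T-w_T\|\le3B/T$. Finally,
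$$\eta\operatorname{res}(z_T)\le\|\eta g_T+\tilde n_T\|\le2d_T+\|y_T-w_T\|+\beta_T\|z_T-o\|.\qquad∎$$

### B.4 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3, under (H).* Take $\rho=1-1/(4T)$, so that $\rho^{T+1}\ge1/2$. Let $N\in\{1,\dots,T\}$ maximize $t\|v_t\|$. Define
$$X_t=tv_t,\qquad E_t=te_t,\qquad\Xi_t=t\xi_t\qquad(1\le t\le N),$$
and let these sequences vanish elsewhere. Put $\alpha=\sqrt{\mathcal E(X)}$ and $\gamma=\|E\|_\rho$. Since $(\Delta X)_{N+1}=-X_N$, (6) gives
$$\max_{1\le t\le T}t\|v_t\|=\|X_N\|\le4\alpha.\tag{9}$$

**Step 1: the commutator.** For $1\le t\le N$,
$$t\big((Lv)_t-b_t\big)=(LX)_t-c_t,\qquad c_t=\sum_ja_j\min(j,t)\,v_{t-j}+tb_t.$$
Summation by parts in the terms involving the history gives
$$c_t=(p*\Delta W)_t+r_t,\qquad r_t=t\sum_{j>t}(a_j-a_{j-1})w_{t-j}+tb_t.$$
Because $a$ is nonincreasing, the first part of $r_t$ has norm at most $ta_tD$. Also $\|w_{t-1}-o\|\le4D$ and $\sum_{t=1}^Nt(\beta_{t-1}-\beta_t)\le1$. Thus $\sum_{t=1}^N\|r_t\|\le5.5D\le2R$. Lemmas 10 and 11, together with (9), now give
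$$\langle c,X\rangle_\rho\le\tfrac32\Psi R\alpha+8R\alpha,\qquad\langle c,E\rangle_\rho\le\big(\tfrac32\|\Delta W\|_\rho+2R\big)\gamma\le5R\gamma.$$

**Step 2: the right side of (8).** We have $t(\Delta\xi)_t=(\Delta\Xi)_t-\xi_{t-1}$, so
$$\sum_{t=1}^N\rho^{2t}t^2\langle(\Delta\xi)_t,v_t\rangle=\langle\Delta\Xi,X\rangle_\rho-\sum_{t=1}^N\rho^{2t}\langle t\xi_{t-1},v_t\rangle.$$
By (6), the first term is at most $\alpha\gamma/4$. For $t\ge2$ we have $\|t\xi_{t-1}\|\le\|E_{t-1}\|/4$ and $v_t=(\Delta W)_t$, so these summands contribute at most $R\gamma/2$. The summand $t=1$ contributes at most $R^2/4$.

**Step 3: conclusion.** Multiply (8) by $\rho^{2t}t^2$, sum over $1\le t\le N$, and drop the nonnegative term $\frac34\beta_t\|v_t\|^2$. By (6), $\langle LX,E\rangle_\rho\ge-\sqrt2\alpha\gamma$. We obtain
$$\alpha^2+\gamma^2-(\sqrt2+\tfrac14)\alpha\gamma\le(\tfrac32\Psi+8)R\alpha+\tfrac{11}2R\gamma+\tfrac14R^2.$$
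Let $\nu=\sqrt{\alpha^2+\gamma^2}$. The left side is at least $\nu^2/6$. Since $\Psi\ge4$, the right side is at most $3.8\Psi R\nu+R^2/4$. Hence $\nu\le23\Psi R$.

By (9), Lemma 13 applies with $B=92\Psi R=276\Psi D$. Since $\beta_T\le1/T$ and $\|z_T-o\|\le5D$, it gives $\eta\operatorname{res}(z_T)\le1000\Psi D/T$. ∎

**Lemma 14.** *If $P\ge2$ and $j^2a_j\ge1/P$ for $1\le j\le T$, then $\Psi_a(T)\le7P$.*

*Proof.* For $\theta<\pi/T$, the ratio defining $\Psi_a(T)$ is at most $4\pi\le2\pi P$. Otherwise $N=\lfloor\pi/\theta\rfloor$ lies in $[\pi/(2\theta),T]$. For $j\le N$ we have $\sin(j\theta/2)\ge j\theta/\pi$, so
$$q_a(\theta)\ge\frac{N\theta^2}{\pi^2P}\ge\frac\theta{2\pi P}.$$
Thus $\Psi_a(T)\le1+2\pi P\le7P$. ∎

*Proof of Corollary 4.* We have $\sum_{j\ge2}ja_j\le1/2$, so $a$ is a kernel. Since $S\psi(1)\ge1$ and $a_1\ge1/2$, Lemma 14 applies with $P=2S\psi(T)$. ∎

The sequence (4) is also a kernel, as its mean is $c_J+1/2\le3/2$. For $j\le2^J$, a term with $2^{i-1}\le j\le2^i$ shows that $j^2a_j\ge1/(8eJ)$. Lemma 14 then proves the remark on storage.

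### B.5 Proof of Theorem 5

**Arbitrary $s$.** For $1\le T<3000$, the claim follows from $\|\eta g_{s+T}+\tilde n_{s+T}\|\le CD$. Otherwise let $T'=\lfloor T/3000\rfloor$, and consider the rounds $s+T-T',\dots,s+T$.

There are at most $T/1500$ such rounds, and each has $\beta_t\le1500/T$. The round before them is a round of self-play, so (3) holds at the start of this window. Thus (H) holds after relabelling time, and
$$\operatorname{res}(z_{s+T})\le\frac{1000D\,\Psi_a(T')}{\eta T'}\le\frac{CD\,\Psi_a(T)}{\eta T}.$$

**The case $s=0$.** We repeat the energy argument with weights $t^2$, this time keeping the anchor term in (8). All points of $\mathcal Z$ have norm at most $D$. Take $\rho=1$ and
$$(X_t,E_t,\Xi_t)=t^2(v_t,e_t,\xi_t)\qquad(1\le t\le T),$$
extended by zero. Define $\alpha,\gamma$ as before, and let $Y^2=\sum_{t=1}^T\|X_t\|^2/t$. Now $t^2((Lv)_t-b_t)=(LX)_t-c_t$, where
$$c_t=\sum_ja_jk_{t,j}v_{t-j}+t^2b_t,\qquad k_{t,j}=t^2-\max(t-j,0)^2.$$

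We bound $c_t$ in three parts.

- Since $k_{t,j}\le2jt$, the terms with $j\le t/2$ have total norm at most
$$\frac8{\sqrt t}\sum_{j\le t/2}ja_j\frac{\|X_{t-j}\|}{\sqrt{t-j}}.$$
- For $j\ge j_0=\lfloor t/2\rfloor+1$, the factor $a_j$ is nonincreasing, while $k_{t,j}$ is nondecreasing and at most $t^2$. Summation by parts bounds the norm of this part of the sum by $2t^2a_{j_0}D\le24D$.
- Finally, $t^2\|b_t\|\le1400D$.

Young's convolution inequality gives $(\sum_{t=1}^Tt\|c_t\|^2)^{1/2}\le12Y+CDT$. Therefore
$$\langle c,X+E\rangle_1\le(12Y+CDT)(Y+\gamma).$$

Next, $t^2(\Delta\xi)_t=(\Delta\Xi)_t-(2t-1)\xi_{t-1}$, and $(2t-1)\|\xi_{t-1}\|\le\|E_{t-1}\|/t$ for $t\ge2$. Hence
$$\sum_{t=1}^Tt^4\langle(\Delta\xi)_t,v_t\rangle\le\alpha\gamma/4+\gamma Y+D^2.$$

Multiply (8) by $t^4$ and sum, using $\frac34\beta_t\ge525/t$. As in Step 3 above,
$$\tfrac16(\alpha^2+\gamma^2)+525Y^2\le12Y^2+13Y\gamma+CDT(Y+\gamma)+D^2.$$
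Since $13Y\gamma\le507Y^2+\gamma^2/12$, we get
$$\tfrac16\alpha^2+\tfrac1{12}\gamma^2+6Y^2\le CDT(Y+\gamma)+D^2,$$
and so $\alpha\le CDT$. By (6), $T^2\|v_T\|\le2\alpha$. Thus $T\|v_T\|\le CD$ for every $T\ge1$, and Lemma 13 completes the proof. ∎

## C Proofs for Section 4

### C.1 A probability measure attached to the method

Assume the hypotheses of Theorem 6, and rescale so that $\ell=D=1$. Identify $\mathbb R^2$ with $\mathbb C$. For $\tau\in\mathbb R$ let
$$F_\tau(z)=\lambda(z+1),\qquad\lambda=\frac1{1-i\tau}.$$
Writing $z+1=x+iy$, this is the operator of the zero-sum game $\frac12(\operatorname{Re}\lambda)(x^2-y^2)-(\operatorname{Im}\lambda)xy$. The game is convex-concave, $F_\tau$ is $1$-Lipschitz, and the equilibrium is $-1$.

Let $g_t=F_\tau(z_t)$. Since $g_1=\lambda^2(1-h_1-i\tau)$, the choice $\tau=1$ shows that $\psi(1)\ge1/2$.

Set $G_\tau(\zeta)=\sum_{t\ge0}g_t\zeta^t$ and $H(\zeta)=1+\sum_jh_j\zeta^j$. The recursion gives the identity of formal power series
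$$(1-\zeta)\,(H(\zeta)-i\tau)\,G_\tau(\zeta)=1.\tag{10}$$
Each $G_\tau$ has bounded coefficients, so it is holomorphic in the unit disc. The case $\tau=0$ extends $H$ meromorphically to the disc, and (10) then holds there for every $\tau$.

It follows that $H$ omits the imaginary axis. It has no poles, because near a pole it would take all sufficiently large values. Since $H(0)=1$, we conclude that $\operatorname{Re}H>0$. By Herglotz's theorem there is a probability measure $\mu$ on $(-\pi,\pi]$ such that
$$\operatorname{Re}H(\zeta)=\int\mathcal P(\zeta,x)\,d\mu(x),\qquad\mathcal P(\zeta,x)=\frac{1-|\zeta|^2}{|e^{ix}-\zeta|^2}.$$

Let $\zeta=(1-\sigma)e^{i\theta}$ with $0<\sigma\le1/2$, and let $d$ be the distance from $x$ to $\theta$ on the circle. Then $|e^{ix}-\zeta|^2=\sigma^2+4(1-\sigma)\sin^2(d/2)$, so
$$\frac{\sigma^2+d^2}5\le|e^{ix}-\zeta|^2\le\sigma^2+d^2,\qquad\frac\sigma{\sigma^2+d^2}\le\mathcal P(\zeta,x)\le\frac{10\sigma}{\sigma^2+d^2}.\tag{11}$$

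### C.2 Each accuracy level requires mass

Set $C_0=240000$, and define
$$\delta(\omega)=\int_{|x|>\omega}\frac{\omega^2}{x^2}\,d\mu(x).$$

**Lemma 15.** *There is an absolute constant $c>0$ with the following property. If $0<\omega\le1/2$ and $\psi(T)/T\le\omega/C_0$, then $\delta(\omega)\ge c/(\omega T)$.*

*Proof.* Put $P=\omega T/C_0\ge\psi(T)\ge1/2$ and $M=\mu([-\omega,\omega])$. It suffices to show that $P\delta(\omega)$ is at least an absolute positive constant.

Regularity gives $\psi(t)\le P(1+t/T)$. So whenever $|\zeta|=1-\sigma$ with $\sigma\ge1/T$,
$$|G_\tau'(\zeta)|\le\sum_{t\ge1}\psi(t)(1-\sigma)^{t-1}\le\frac{2P}\sigma\qquad\text{for all }\tau.\tag{12}$$

**Step 1: a point on the real axis.** Take $\zeta=1-\omega$, noting that $\omega\ge1/T$. Both $H(\zeta)$ and $H'(\zeta)$ are real. Choose $\tau=H(\zeta)>0$. By (10), $(1/G_\tau)'(\zeta)$ has imaginary part $\tau$. Therefore
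$$\tau\le\frac{|G'_\tau(\zeta)|}{|G_\tau(\zeta)|^2}\le\frac{2P}\omega\cdot2\omega^2\tau^2.$$
Together with (11), this gives
$$\frac1{4P}\le\omega H(1-\omega)\le10\big(M+\delta(\omega)\big).$$
If $\delta(\omega)\ge1/(80P)$ we are done. We may thus assume that $M\ge1/(80P)$.

**Step 2: points near the circle.** Put $\sigma_1=\omega/(80PM)$ and $\sigma_2=\sigma_1/3000$. Then $\sigma_1\le\omega$, and $\sigma_2=1/(TM)\ge1/T$. Fix $\theta\in[2\omega,3\omega]$, and let $\zeta_j=(1-\sigma_j)e^{i\theta}$ for $j=1,2$. By (11),
$$\frac\omega2\le|1-\zeta_j|\le4\omega,\qquad\operatorname{Re}H(\zeta_1)\ge\frac{M\sigma_1}{17\omega^2}=\frac1{1360P\omega}.$$
So (10) gives $|G_\tau(\zeta_1)|\le2720P$ for *every* $\tau$. Integrating (12) along the radius, we get
$$|G_\tau(\zeta_2)|\le2720P+2P\ln3000\le3000P.$$
Now choose $\tau=\operatorname{Im}H(\zeta_2)$ in (10). This yields
$$\operatorname{Re}H(\zeta_2)\ge\frac1{12000P\omega}.$$
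The interval $[-\omega,\omega]$ contributes at most $10M\sigma_2/\omega^2=1/(24000P\omega)$ to this Poisson integral. Subtracting that contribution and integrating over $\theta$ gives
$$\int_{|x|>\omega}\int_{2\omega}^{3\omega}\mathcal P\big((1-\sigma_2)e^{i\theta},x\big)\,d\theta\,d\mu(x)\ge\frac1{24000P}.$$

The inner integral is always at most $2\pi$. For $|x|\ge6\omega$ we have $d\ge|x|/2$, so (11) bounds it by $40\omega^2/x^2$. In both ranges it is at most $230\omega^2/x^2$. Hence $230\,\delta(\omega)\ge1/(24000P)$. ∎

### C.3 Proof of Theorem 6

For $k\ge1$, let $T_k$ be the least $t$ with $\psi(t)/t\le2^{-k}/C_0$, and let $T_k=\infty$ if there is no such $t$. By Lemma 15,
$$c\sum_{k\ge1}\frac{2^k}{T_k}\le\sum_{k\ge1}\delta(2^{-k})=\int\sum_{k\ge1:\,2^{-k}<|x|}\frac{4^{-k}}{x^2}\,d\mu(x)\le\frac43.$$

For every $t\ge1$,
$$\frac t{C_0\psi(t)}\le2+2\sum_{k:\,T_k\le t}2^k.$$
Indeed, if the left side is at least $2$, the largest $k$ for which $2^k$ does not exceed it has $T_k\le t$. Divide by $t^2$ and sum, using $\sum_{t\ge N}t^{-2}\le2/N$:
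$$\frac{S(\psi)}{C_0}\le4+4\sum_{k\ge1}\frac{2^k}{T_k}\le4+\frac{16}{3c}.\qquad∎$$
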